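# A Short Analysis of Sampling for Association Rule Mining

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the sampling theorems of Chakaravarthy, Pandit and Sabharwal for frequent itemsets and association rules. Suppose that every transaction has at most $\Delta$ items. Let $\theta$ be the support threshold, $0<\epsilon<1$ the closeness parameter and $1/h$ the permitted failure probability. The theorems state that

$$O\!\left(\frac{1}{\epsilon^2(1-\epsilon)\theta}\left[\Delta+\log\frac{5h}{(1-\epsilon)\theta}\right]\right)$$

transactions, drawn uniformly with replacement, suffice for $\epsilon$-close solutions to both problems. The original proof divides the itemsets into frequency ranges and uses three forms of the Chernoff bound. Ours treats all itemsets alike. One application of Markov's inequality bounds the probability of misestimating an itemset by a small multiple of its own frequency, and the frequencies sum to at most $2^\Delta$. We recover both theorems with their explicit constants and the same algorithms. For frequent itemsets, the leading constant drops from 24 to 12.

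**Categories and Subject Descriptors:** F.2 [Analysis of Algorithms]

**General Terms:** Algorithms, Theory

**Keywords:** frequent itemsets, association rules, sample size, tail bounds

## 1. INTRODUCTION

Association rule mining [1, 2] searches a database of transactions for sets of items that often occur together, and for implications among them. On a large database it is natural to mine a random sample instead. The sample must then be large enough to handle all itemsets at once: it should miss no frequent itemset, and it should not make any of the many rare itemsets look frequent.

Chakaravarthy, Pandit and Sabharwal [4] formalized this requirement through $\epsilon$-close solutions. They proved that, when transactions have at most $\Delta$ items, the sample size need not depend on the number of transactions or the number of items. The hard part is the rare itemsets, whose number cannot be bounded in terms of $\Delta$ and $\theta$. The proof in [4] sorts them into geometrically shrinking frequency ranges, weighs the population of each range against a tail estimate, and sums the resulting series. Two further ranges, the frequent itemsets, and the confidences of the rules each receive a separate estimate.

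In this paper, we show that this division is unnecessary. Our analysis rests on two facts: (i) the frequencies of all itemsets sum to at most $2^\Delta$, and (ii) the probability of misestimating an itemset is at most its frequency times an exponentially small factor. The first is a double count. The second follows from the proof of Chebyshev's inequality, with the square of the deviation replaced by the square of its hyperbolic sine. A single union bound then covers frequent and rare itemsets, in both directions of error, and both theorems follow by arithmetic. We assume no concentration result other than Markov's inequality.

### 1.1 Prior Work

Toivonen [11] and Zaki *et al.* [13] studied sampling for frequent itemsets, using Chernoff bounds together with experiments. The theorems proved here, the algorithms, and the notion of an $\epsilon$-close solution are due to Chakaravarthy *et al.* [4]. Fact (i) is the double count behind their Lemma 4.1, and our comparison of confidences in Section 5 follows theirs. We know of no other published proof of the theorems as stated.

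Riondato and Upfal [10] take a different route. They bound the VC-dimension of the database by a parameter $d\le\Delta$ and invoke the theorem on relative approximations of Li, Long and Srinivasan [8] and Har-Peled and Sharir [6]. Csikós and Mustafa [5] later simplified the proof of that theorem. This route gives $O(\frac{1}{\epsilon^2\theta}(d\log\frac1\theta+\log h))$ samples, with an unspecified constant. It can be better when $d$ is small. For $d=\Delta$, however, it has the product $\Delta\log\frac1\theta$ in place of the sum $\Delta+\log\frac1\theta$, so it does not yield the theorems of [4]. Our notion of an accurate sample is the relative approximation of [5, 6].

The idea of exploiting a bounded sum of means in a union bound is not new. The closest work is that of Pellegrina and Vandin [9, Section 4.3]. They derive additive and relative guarantees for betweenness centrality from a bound on the sum of the centralities, combining concentration inequalities with a combinatorial optimization argument. Borassi and Natale [3] use a non-uniform union bound for the same problem. Kontorovich and Painsky [7, Theorem 1] estimate a discrete distribution by summing central moments, each of which carries a factor of the probability of its symbol. Applying Markov's inequality to an exponential function that vanishes at zero is also standard, for instance in the theory of Orlicz norms [12, Section 2.2].

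Our contribution is the particular inequality of Lemma 4.1, whose form lets these ideas prove the theorems of [4] with no ranges and no optimization.

## 2. ASSOCIATION RULE MINING

A database is a list $t_1,\dots,t_N$ of *transactions*, each a subset of a set $\mathcal I$ of $m$ items. We assume that $|t_i|\le\Delta$ for all $i$. An *itemset* is any $W\subseteq\mathcal I$. Its *frequency* $f_W$ is the fraction of transactions that contain it.

A *rule* $W\Rightarrow I$ consists of an itemset $W$ and an item $I\notin W$. Its *support* is $f_{W\cup\{I\}}$. When $f_W>0$, its *confidence* is $f_{W\cup\{I\}}/f_W$. We are given a support threshold $0<\theta\le1$ and a confidence threshold $0<\gamma\le 1$.

## 3. PROBLEM FORMULATION

Fix $0<\epsilon<1$ and $h\ge1$, and write
$$\phi=(1-\epsilon)\theta .$$
Following [4], we use two notions of approximate solution.

- A family of itemsets is *$\epsilon$-close* if it contains every itemset of frequency at least $\theta$ and none of frequency below $\phi$.
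- A family of rules is *$\epsilon$-close* if it contains every rule with support at least $\theta$ and confidence at least $\gamma$, and each of its rules has support at least $\phi$ and confidence at least $(1-\epsilon)\gamma$.

A *sample of size $S$* consists of $S$ transactions drawn uniformly and independently, with replacement. The algorithm sees only the sample. We write $\hat f_W$ for the frequency of $W$ in the sample, so $S\hat f_W$ is binomial with mean $Sf_W$.

**Remark.** Logarithms are natural. Reading them in base 2 only increases the sample sizes in the theorems, so that reading is covered as well.

### 3.1 Where the Simple Bound Loses

A plain union bound charges the same error probability to each of up to $\min\{2^m,N2^\Delta\}$ itemsets, which brings $m$ or $\log N$ into the sample size. Although the itemsets are numerous, their total frequency is small. Transaction $t_i$ contains exactly $2^{|t_i|}$ itemsets, so

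$$\sum_{W\subseteq\mathcal I}f_W=\frac1N\sum_{i=1}^N2^{|t_i|}\le2^\Delta. \tag{1}$$

We therefore want to charge each itemset in proportion to $f_W$. Chebyshev's inequality does this, but it decays only like $1/S$. The simplified Chernoff bounds decay exponentially, but they lack the factor $f_W$. Lemma 4.1 has both features.

### 3.2 Main Theorems

The following are Theorems 3.1 and 3.2 of [4], with the parameters and sampling model described above. We prove them in Sections 4 and 5, respectively.

**THEOREM 3.1.** *If*
$$S\ge\frac{24}{\epsilon^2(1-\epsilon)\theta}\left[\Delta+5+\log\frac{5h}{(1-\epsilon)\theta}\right],$$
*then the algorithm of Section 4.1 returns an $\epsilon$-close family of itemsets with probability at least $1-\frac4{5h}$.*

**THEOREM 3.2.** *If*
$$S\ge\frac{48}{\epsilon^2(1-\epsilon)\theta}\left[\Delta+5+\log\frac{5h}{(1-\epsilon)\theta}\right],$$
*then with probability at least $1-\frac1h$, the algorithms of Sections 4.1 and 5 return both an $\epsilon$-close family of itemsets and an $\epsilon$-close family of rules.*

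The proofs give slightly more. The constant 24 can be replaced by 12, the term $+5$ can be dropped from both theorems, and the failure probability is at most $\frac4{5h}$ in both.

## 4. SAMPLING SCHEME AND ANALYSIS

We state the algorithm, bound the error for one itemset, and then sum over all itemsets.

### 4.1 The Algorithm

- Draw a sample of size $S$.
- Report the itemsets $W$ with $\hat f_W\ge(1-\epsilon/2)\theta$.

### 4.2 Estimating One Itemset

**LEMMA 4.1.** *Let $X$ be binomial with mean $\mu$. Let $M>0$ satisfy $M\ge\mu$, and let $0<\alpha\le1$. Then*
$$\Pr\big[\,|X-\mu|\ge\alpha M\,\big]\le\frac{\mu}{M}\cdot\frac{2}{e^{\alpha^2M/3}-1}.$$

PROOF. Let $X$ count the successes in $n$ trials of probability $f$, and put $Y=X-\mu$. For $|s|\le1$, the power series gives $e^s-1-s\le(e-2)s^2\le\frac34s^2$. Using $1+x\le e^x$, we obtain

$$\mathbb E[e^{sY}]=\big(1+f(e^s-1)\big)^ne^{-s\mu}\le e^{\mu(e^s-1-s)}\le e^{3\mu s^2/4}. \tag{2}$$

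Put $a=\alpha^2M/3$ and $r=\mu/M\in[0,1]$, and consider
$$Z=\big(e^{\alpha Y/3}-e^{-\alpha Y/3}\big)^2 .$$
Expand the square and apply (2) with $s=\pm2\alpha/3$. This gives
$$\mathbb E[Z]\le2(e^{ra}-1)\le2r(e^a-1),$$
where the last step is the convexity of the exponential.

If $|Y|\ge\alpha M$, then $Z\ge(e^a-e^{-a})^2\ge(e^a-1)^2$. By Markov's inequality, this has probability at most $2r/(e^a-1)$. $\square$

### 4.3 Estimating all Itemsets

Call the sample *$\alpha$-accurate* if

$$|\hat f_W-f_W|\le\alpha\max\{f_W,\phi\}\qquad\text{for every itemset }W. \tag{3}$$

**LEMMA 4.2.** *Let $0<\alpha\le1$. If $S\ge\frac{3}{\alpha^2\phi}\big(\Delta+\log\frac{5h}{\phi}\big)$, then the sample is $\alpha$-accurate with probability at least $1-\frac4{5h}$.*

PROOF. For each $W$, apply Lemma 4.1 with $X=S\hat f_W$, $\mu=Sf_W$ and $M=S\max\{f_W,\phi\}\ge S\phi$. The union bound and (1) give

$$\Pr[\text{(3) fails}]\le\sum_W\frac{f_W}{\phi}\cdot\frac{2}{e^{\alpha^2\phi S/3}-1}\le\frac{2^{\Delta+1}}{\phi\,(e^{\alpha^2\phi S/3}-1)}. \tag{4}$$

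By hypothesis, $e^{\alpha^2\phi S/3}\ge K$, where $K=2^\Delta\cdot5h/\phi\ge2$. Since $K-1\ge K/2$, the right side of (4) is at most $2^{\Delta+2}/(\phi K)=\frac4{5h}$. $\square$

### 4.4 Proof of Theorem 3.1

Take $\alpha=\epsilon/2$, so that $3/\alpha^2=12/\epsilon^2$. By Lemma 4.2, the sample is $(\epsilon/2)$-accurate with probability at least $1-\frac4{5h}$. For any such sample:

- If $f_W\ge\theta$, then $\hat f_W\ge(1-\epsilon/2)f_W\ge(1-\epsilon/2)\theta$, so $W$ is reported.
- If $f_W<\phi$, then $\hat f_W<(1+\epsilon/2)(1-\epsilon)\theta<(1-\epsilon/2)\theta$, so $W$ is not reported.

Hence the reported family is $\epsilon$-close. $\square$

## 5. ASSOCIATION RULE MINING

We turn to Theorem 3.2. Let
$$\rho=\frac{1-\epsilon/4}{1+\epsilon/4}\ge1-\frac\epsilon2 .$$
The algorithm reports the rule $W\Rightarrow I$ when the itemset $V=W\cup\{I\}$ is reported in Section 4.1 and $\hat f_V/\hat f_W\ge\rho\gamma$.

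Take $\alpha=\epsilon/4$, so that $3/\alpha^2=48/\epsilon^2$. By Lemma 4.2, the sample is $(\epsilon/4)$-accurate with probability at least $1-\frac4{5h}\ge1-\frac1h$. Fix such a sample. It is also $(\epsilon/2)$-accurate, so the reported itemsets are $\epsilon$-close by Section 4.4.

Consider a rule whose itemset $V$ is reported. Then $f_W\ge f_V\ge\phi$, so by (3) both sample frequencies lie within a factor $1\pm\epsilon/4$ of the true ones. The confidence $c=f_V/f_W$ and its estimate $\hat c=\hat f_V/\hat f_W$ therefore satisfy

$$\hat c\ge\rho\,c\qquad\text{and}\qquad c\ge\rho\,\hat c. \tag{5}$$

If a rule has support at least $\theta$ and confidence at least $\gamma$, then its itemset $V$ is reported, and (5) gives $\hat c\ge\rho\gamma$. So the rule is reported.

Conversely, a reported rule has support at least $\phi$, and (5) gives
$$c\ge\rho^2\gamma\ge(1-\epsilon/2)^2\gamma\ge(1-\epsilon)\gamma .$$
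Hence the reported rules are $\epsilon$-close, and Theorem 3.2 follows. $\square$

## 6. DISCUSSION

The simplification comes from the factor $\mu/M$ in Lemma 4.1. That factor appears because $Z$ vanishes when the deviation is zero, so its expectation shrinks with $\mu$. The usual Chernoff variable $e^{sY}$ has expectation at least 1, however rare the itemset is. With the factor in hand, the sum (1) replaces the counting of itemsets by frequency, the geometric ranges and their series, and the two remaining ranges of [4]. Since $Z$ is even in $Y$, the same estimate controls both tails, and so the frequent itemsets and the rules need no further probabilistic argument.

The proof also shows which property of the database matters. Inequality (4) uses $\Delta$ only through (1), so $2^\Delta$ may be replaced there by any upper bound $B$ on the average of $2^{|t_i|}$. For $0<\delta<1$, the sample is thus $\alpha$-accurate with probability at least $1-\delta$ whenever

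$$S\ge\frac3{\alpha^2\phi}\log\left(1+\frac{2B}{\phi\delta}\right). \tag{6}$$

As an example, take the retail parameters used in [4]: $\theta=0.01$, $\Delta=20$, $h=2^{10}$ and $\epsilon=0.25$. With natural logarithms, the bound in Theorem 3.1 is about $1.97\times10^6$. Condition (6), with $\alpha=\epsilon/2$, $B=2^{20}$ and $\delta=\frac4{5h}$, gives the same guarantee with about $6.8\times10^5$ transactions.

## 7. CONCLUSION

We derived both sampling theorems of [4], with their stated constants, from one tail inequality and one union bound. The only combinatorial input is that a transaction with at most $\Delta$ items contains at most $2^\Delta$ itemsets. Lemma 4.2 therefore holds equally for any finite family of patterns in which each record matches at most $2^\Delta$ patterns.

## 8. REFERENCES

[1] R. Agrawal, T. Imielinski, and A. Swami. Mining association rules between sets of items in large databases. In *SIGMOD*, pages 207–216, 1993.

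[2] R. Agrawal and R. Srikant. Fast algorithms for mining association rules in large databases. In *VLDB*, pages 487–499, 1994.

[3] M. Borassi and E. Natale. KADABRA is an adaptive algorithm for betweenness via random approximation. *ACM Journal of Experimental Algorithmics*, 24, 2019.

[4] V. T. Chakaravarthy, V. Pandit, and Y. Sabharwal. Analysis of sampling techniques for association rule mining. In *ICDT*, 2009.

[5] M. Csikós and N. H. Mustafa. Optimal approximations made easy. arXiv:2008.08970, 2020.

[6] S. Har-Peled and M. Sharir. Relative $(p,\epsilon)$-approximations in geometry. arXiv:0909.0717, 2009.

[7] A. Kontorovich and A. Painsky. Distribution estimation under the infinity norm. arXiv:2402.08422, 2024.

[8] Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62(3), 2001.

[9] L. Pellegrina and F. Vandin. SILVAN: Estimating betweenness centralities with progressive sampling and non-uniform Rademacher bounds. arXiv:2106.03462, 2021.

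[10] M. Riondato and E. Upfal. Efficient discovery of association rules and frequent itemsets through sampling with tight performance guarantees. In *ECML PKDD*, 2012. Full version: arXiv:1111.6937.

[11] H. Toivonen. Sampling large databases for association rules. In *VLDB*, pages 134–145, 1996.

[12] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[13] M. Zaki, S. Parthasarathy, W. Li, and M. Ogihara. Evaluation of sampling for data mining of association rules. In *RIDE*, 1997.
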